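# A short convergence proof for distributed optimization with nonconvex control input constraints and switching topologies

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the convergence theorem of Shen, Su and Hou for discrete-time multiagent systems with nonconvex input constraints and state-dependent stepsizes of order $k^{-1/m}$. Their assumptions are kept: the objectives are convex and differentiable with nonempty bounded optimal sets, each input set contains a ball about the origin, and the graphs are balanced and jointly strongly connected with suitably bounded weights. The average state is treated as an inexact implicit gradient iteration, so that optimality follows from convexity without any projection onto the optimal set. For every $m\ge1$, the agents reach consensus and approach the optimal set. They converge to a single optimal point if the minimizer is unique or if $m<2$. Two examples show that these ranges are exact. Optimality can fail for every $m<1$, although the original statement allows this case, and convergence to a single point can fail for every $m\ge2$.

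**Keywords:** multiagent systems, distributed optimization, nonconvex input constraints, switching topologies, implicit gradient step

## 1. Introduction

In distributed optimization, a network of agents minimizes a sum of functions, each of which is known to one agent only. Early analyses used a stepsize common to all agents. For example, in Refs. [1,2], subgradient methods were studied over switching graphs, and in Ref. [3], the usual square summability of the stepsizes was removed. Later work allowed nonuniform stepsizes and nonconvex constraints. In Ref. [4], each agent builds its stepsize from its own state, and a switching rule keeps the states bounded. In Ref. [5], an operator for nonconvex constraints was introduced in a consensus problem. These devices were combined for velocity constraints in Ref. [6], and nonconvex input constraints were studied together with convex state constraints in Ref. [7]. In Ref. [8], Shen, Su and Hou considered input constraints with stepsizes of order $k^{-1/m}$. Their Theorem 1 asserts that the agents reach a consensus point in the optimal set.

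In this paper, we give a simpler proof of that theorem. The proof in Ref. [8], which follows Ref. [6], measures progress by the distance from the average state to the optimal set. This requires projection inequalities, a radial monotonicity lemma relating distances to objective values, and two nested neighborhoods to control overshoot. A distance argument with a separate overshoot case is also used in Ref. [3]. We instead evaluate the gradient at the *new* average state and use the objective value as the Lyapunov function. Convexity then shows that each late step either lands at a nearly optimal point or lowers the objective by a fixed multiple of the stepsize. No overshoot has to be estimated.

The statement in Ref. [8] needs two qualifications. First, it allows $0<m<1$, where it is false (Example 1). Second, its proof aims at consensus and convergence of the objective value, and this is what we prove for all $m\ge1$ (Theorem 1). If "a consensus point" is read as one fixed limit, the statement holds when the minimizer is unique or $1\le m<2$ (Theorems 1 and 2), and can fail for each $m\ge2$ (Example 2). Thus both readings are proved for every exponent for which they hold in general.

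Several ingredients are due to others. The order of the argument (boundedness, consensus, optimality), the scaling factors and the boundedness estimate come from Refs. [4,6,8]. The consensus lemma is the classical contraction argument [9,10], proved here in full. The descent inequality for implicit steps belongs to the proximal point method [11], and the alternative "nearly optimal or making progress" is familiar from subgradient methods [12]. The objective at the average state is a common Lyapunov function when gradients are Lipschitz [13], a property not assumed here. Our contribution is the implicit treatment of this algorithm, together with the exact ranges of $m$.

**Notation:** $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm on $\mathbb R^d$; $\operatorname{conv}$ denotes the convex hull; and $\operatorname{dist}$ denotes the distance to a set. The symbols $O$ and $o$ refer to $k\to\infty$, with constants that may depend on the trajectory. We write $a_k\asymp b_k$ if $a_k=O(b_k)$ and $b_k=O(a_k)$.

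## 2. Preliminaries

At time $k$, the agents $1,\dots,n$ form a directed graph $\mathcal H(k)$ without loops. The set $N_i(k)$ consists of the agents that send information to $i$. The weights satisfy $a_{ij}(k)\ge\mu$ for $j\in N_i(k)$, where $\mu>0$ is fixed, and $a_{ij}(k)=0$ otherwise. A graph is strongly connected if it has a directed path between each ordered pair of agents. In that case, an edge leaves every nonempty proper subset of the agents.

Let $f:\mathbb R^d\to\mathbb R$ be convex and differentiable. Then
$$f(x)-f(y)\le\langle\nabla f(x),x-y\rangle\qquad\text{for all }x,y,\tag{1}$$
so the stationary points of $f$ are its minimizers. Moreover, $\nabla f$ is continuous (Corollary 25.5.1 of Ref. [14]).

If the set of minimizers is nonempty and bounded, then $f(x)\to\infty$ as $\|x\|\to\infty$. To see this, take a minimizer $\sigma$ and a sphere $\|x-\sigma\|=\ell$ containing no minimizer. On this sphere $f\ge f(\sigma)+c$ for some $c>0$. Convexity along rays gives $f(x)\ge f(\sigma)+c\|x-\sigma\|/\ell$ outside it.

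## 3. Model and problem statement

Agent $i$ has a state $x_i(k)\in\mathbb R^d$ and an input $u_i(k)\in\mathbb R^d$. With sampling time $T>0$, its dynamics is
$$x_i(k+1)=x_i(k)+T\,\mathrm S_{U_i}(u_i(k)).\tag{2}$$
The constraint operator of Ref. [5] shortens a vector until the segment joining it to the origin lies in $U_i$:
$$\mathrm S_{U_i}(u)=q_i(u)\,u,\qquad q_i(u)=\max\{t\in[0,1]:\ \tau u\in U_i\text{ for all }0\le\tau\le t\}.$$

**Assumption 1** Each $U_i$ is closed and bounded, contains $0$, and satisfies
$$0<\inf_{u\notin U_i}\|\mathrm S_{U_i}(u)\|<\max_{u\in U_i}\|\mathrm S_{U_i}(u)\|.$$

Let $\gamma>0$ be the smallest of these $n$ infima. If $u\notin U_i$, then $\|u\|\ge\|\mathrm S_{U_i}(u)\|\ge\gamma$. Hence the closed set $U_i$ contains the closed ball of radius $\gamma$ about $0$, and
$$\min\{1,\gamma/\|u\|\}\le q_i(u)\le1,\tag{3}$$
with $q_i(0)=1$. This is the only consequence of Assumption 1 that we use.

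The agents seek to minimize $F=\sum_{i=1}^nf_i$, where each $f_i:\mathbb R^d\to\mathbb R$ is convex and differentiable.

**Assumption 2** Each set $\{x:\nabla f_i(x)=0\}$ is nonempty and bounded.

By Section 2, every $f_i$ tends to infinity as $\|x\|\to\infty$. Therefore $F$ has a minimum value $F^*$ and a nonempty compact set $X$ of minimizers.

## 4. Main results

### 4.1. Algorithm and model transformation

**(1) Algorithm**

Fix $m>0$ and put $\varphi(t)=\arctan(e^t)$. The algorithm of Ref. [8] is
$$
\begin{aligned}
e_i(k)&=\sum_{j\in N_i(k)}a_{ij}(k)\big(x_j(k)-x_i(k)\big),\qquad r_i(k)=x_i(k)+Te_i(k),\\
g_i(k)&=\nabla f_i(r_i(k)),\qquad \alpha_i(k)=z_i(k)^{-1/m},\\
v_i(k)&=\begin{cases}\alpha_ig_i,&\text{if }\alpha_i\|g_i\|^2\le1\text{ and }\mathrm S_{U_i}(e_i-\alpha_ig_i)=e_i-\alpha_ig_i,\\0,&\text{otherwise},\end{cases}\\
u_i(k)&=e_i(k)-v_i(k),\\
z_i(k+1)&=z_i(k)+T\varphi(\|x_i(k)\|),\qquad z_i(0)>0.
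\end{aligned}\tag{4}
$$
Omitted time arguments are $k$. The initial states and the positive numbers $z_i(0)$ are arbitrary.

**Remark 1** For $t\ge0$, we have $\pi/4\le\varphi(t)<\pi/2$ and $0<\varphi'(t)\le1/2$. Thus $z_i(k)\asymp k$, and $\alpha_i(k)\asymp k^{-1/m}$ decreases to zero. The first test in Eq. (4) gives $\|v_i(k)\|\le\sqrt{\alpha_i(k)}$, so $v_i(k)\to0$.

**(2) Model transformation**

Put $p_i(k)=q_i(u_i(k))$. If $v_i(k)\ne0$, the second test in Eq. (4) gives $p_i(k)=1$. Hence Eq. (2) becomes
$$x_i(k+1)=\sum_{j=1}^nw_{ij}(k)x_j(k)-Tv_i(k),\tag{5}$$
where $w_{ij}=Tp_ia_{ij}$ for $j\ne i$ and $w_{ii}=1-Tp_i\sum_ja_{ij}$. When $p_i(k)=1$, the sum in Eq. (5) equals $r_i(k)$.

### 4.2. Main theorem

The remaining assumptions of Ref. [8] concern the graphs.

**Assumption 3** There is $\rho<1$ such that $T\sum_ja_{ij}(k)<\rho$ for all $i$ and $k$.

**Assumption 4** There are integers $B$ and $0=k_0<k_1<\cdots$, with $k_{l+1}-k_l\le B$, such that the union of the graphs $\mathcal H(k)$ over each window $k_l\le k<k_{l+1}$ is strongly connected.

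**Assumption 5** For all $i$ and $k$, $\sum_ja_{ij}(k)=\sum_ja_{ji}(k)$.

**Remark 2** By Assumption 3, both $r_i(k)$ and the sum in Eq. (5) are convex combinations of the states at time $k$. By Assumption 5, $\sum_ie_i(k)=0$.

**Lemma 1** Under Assumptions 1–3, for every $m>0$:

(1) The sequences $x_i(k)$, $r_i(k)$ and $g_i(k)$ are bounded.

(2) There is $\beta\in(0,1)$ such that $w_{ij}(k)\ge\beta$ whenever $j\in N_i(k)\cup\{i\}$.

**Proof** By Eq. (1), $\langle\nabla f_i(x),x\rangle\ge f_i(x)-f_i(0)$, which tends to infinity with $\|x\|$. Choose $R$ such that $2\langle\nabla f_i(x),x\rangle\ge T$ for all $i$ and all $\|x\|\ge R$. Let $Y(k)=\max_i\|x_i(k)\|$.

If $v_i=0$, then $\|x_i(k+1)\|\le Y(k)$. Otherwise $x_i(k+1)=r_i-T\alpha_ig_i$ and $\alpha_i\|g_i\|^2\le1$, so
$$\|x_i(k+1)\|^2\le\|r_i\|^2-T\alpha_i\big(2\langle g_i,r_i\rangle-T\big).$$
If $\|r_i\|\ge R$, the right side is at most $Y(k)^2$. If $\|r_i\|<R$, Remark 1 gives $\|x_i(k+1)\|\le R':=R+T\max_j\sqrt{\alpha_j(0)}$. Thus $Y(k+1)\le\max\{Y(k),R'\}$. The states are therefore bounded, and so are $r_i$ and $g_i$.

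The inputs $u_i=(r_i-x_i)/T-v_i$ are then bounded. By Eq. (3), $p_i(k)\ge p$ for some constant $p>0$. Take $\beta=\min\{1-\rho,\,Tp\mu\}$. ∎

**Lemma 2** Under Assumptions 1–4, for every $m>0$, the diameter $D(k)=\max_{i,j}\|x_i(k)-x_j(k)\|$ tends to zero.

**Proof** Fix a time $s$ and put
$$\delta(s)=T\max_i\sup_{k\ge s}\|v_i(k)\|,\qquad K=\operatorname{conv}\{x_1(s),\dots,x_n(s)\},\qquad K_t=\beta^tx_1(s)+(1-\beta^t)K.$$
By Eq. (5) and induction, all states at time $s+t$ lie within $t\delta(s)$ of $K$. Let $I_t$ be the set of agents whose state at that time lies within $t\delta(s)$ of $K_t$. Then $1\in I_0$.

Let $k=s+t$, and suppose that some $j\in N_i(k)\cup\{i\}$ belongs to $I_t$. By Lemma 1,
$$x_i(k+1)=\beta x_j(k)+(1-\beta)y-Tv_i(k),$$
where $y$ is a convex combination of the states at time $k$. Since $\beta K_t+(1-\beta)K=K_{t+1}$, it follows that $i\in I_{t+1}$.

Consequently $I_t$ never shrinks, and it gains an agent in each complete window of Assumption 4 until it contains all agents. Any $N=nB$ consecutive steps include $n-1$ complete windows, so $I_N=\{1,\dots,n\}$. As $K_N$ has diameter $(1-\beta^N)D(s)$,
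$$D(s+N)\le(1-\beta^N)D(s)+2N\delta(s).\tag{6}$$
Here $D$ is bounded and $\delta(s)\to0$. Taking upper limits gives $\limsup D\le(1-\beta^N)\limsup D$, so $D(k)\to0$. ∎

**Theorem 1** Let Assumptions 1–5 hold and let $m\ge1$. Then the system (2) with algorithm (4) satisfies, for all $i$ and $j$,
$$x_i(k)-x_j(k)\to0,\qquad F(x_i(k))\to F^*,\qquad\operatorname{dist}(x_i(k),X)\to0.$$
In particular, if $F$ has a unique minimizer, all agents converge to it.

**Proof** We first show that the average $\bar x(k)=\frac1n\sum_ix_i(k)$ makes implicit gradient steps with a vanishing error. We have $\|e_i\|\le D(k)/T\to0$, the $g_i$ are bounded, and $\alpha_i\to0$. Hence, for large $k$, $\alpha_i\|g_i\|^2\le1$ and $\|e_i-\alpha_ig_i\|\le\gamma$. Both tests in Eq. (4) are then passed, and Remark 2 gives
$$x_i(k+1)=r_i-T\alpha_ig_i,\qquad\bar x(k+1)=\bar x(k)-\frac Tn\sum_i\alpha_ig_i.\tag{7}$$
Since $\varphi'\le1/2$,
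$$|z_i(k)-z_1(k)|\le|z_i(0)-z_1(0)|+\frac T2\sum_{s<k}D(s)=o(k),\tag{8}$$
so $\alpha_i/\alpha_1\to1$. Also $\|r_i(k)-\bar x(k+1)\|\le D(k+1)+T\|v_i(k)\|\to0$. Uniform continuity of $\nabla f_i$ on bounded sets gives $g_i(k)=\nabla f_i(\bar x(k+1))+o(1)$. With $G_k=\nabla F(\bar x(k))$ and $h_k=T\alpha_1(k)/n$, Eq. (7) therefore reads
$$\bar x(k+1)=\bar x(k)-h_k(G_{k+1}+\varepsilon_k),\qquad\varepsilon_k\to0.\tag{9}$$

Now let $\Delta_k=F(\bar x(k))-F^*$. Fix $\sigma\in X$ and let $C=\sup_k\|\bar x(k)-\sigma\|$. Apply Eq. (1) to $F$ at $x=\bar x(k+1)$, once with $y=\sigma$ and once with $y=\bar x(k)$:
$$\Delta_{k+1}\le C\|G_{k+1}\|,\qquad\Delta_{k+1}\le\Delta_k-h_k\|G_{k+1}\|\big(\|G_{k+1}\|-\|\varepsilon_k\|\big).$$
Given $\eta>0$, choose $s$ such that Eq. (9) holds with $\|\varepsilon_k\|\le\eta$ for $k\ge s$. Use the first inequality if $\|G_{k+1}\|\le2\eta$, and the second otherwise. This yields
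$$\Delta_{k+1}\le\max\{2C\eta,\ \Delta_k-2\eta^2h_k\},\qquad k\ge s.\tag{10}$$
By induction, $\Delta_k\le\max\{2C\eta,\ \Delta_s-2\eta^2\sum_{t=s}^{k-1}h_t\}$. Since $m\ge1$, the series $\sum h_t$ diverges, so $\limsup\Delta_k\le2C\eta$. As $\eta$ is arbitrary, $\Delta_k\to0$.

Every cluster point of the bounded sequence $\bar x(k)$ thus lies in $X$. Together with Lemma 2, this proves all the claims. ∎

**Remark 3** The proof is simpler than that of Ref. [8] in three respects. First, Eq. (10) replaces the whole distance analysis, so the projection lemma, the radial monotonicity lemma and the nested neighborhoods are not needed. Second, the implicit form (9) produces no term quadratic in the stepsize. Third, the results imported there on coercivity, stepsize ratios and products of stochastic matrices are replaced by the direct arguments of Section 2, Eq. (8) and Lemma 2. The only quoted facts are Eq. (1) and the continuity of the gradient.

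### 4.3. Convergence to a single point

When $X$ has more than one point, Theorem 1 does not say that the states have a limit. For $m<2$, a standard quasi-Fejér argument [15] supplies one.

**Theorem 2** Let Assumptions 1–5 hold and let $1\le m<2$. Then all agents converge to the same point of $X$.

**Proof** Since the $g_i$ are bounded, $\delta(s)=O(s^{-1/m})$. By Eq. (6), the sequence $E(s)=s^{1/m}D(s)$ satisfies $E(s+N)\le(1-\beta^N/2)E(s)+O(1)$ for large $s$. Hence $D(k)=O(k^{-1/m})$. Equation (8) now gives $z_i-z_1=O(k^{1-1/m}\log k)$, and the mean value theorem gives
$$\alpha_i-\alpha_1=O(k^{-2/m}\log k).$$

Let $\sigma$ be a cluster point of $\bar x(k)$. By Theorem 1, $\sigma\in X$. We have $\|r_i-\bar x\|\le D(k)$, and each $f_i$ is Lipschitz on bounded sets. Thus Eq. (1) gives
$$\sum_i\langle g_i,\bar x-\sigma\rangle\ge\sum_i\big(f_i(r_i)-f_i(\sigma)\big)-O(D(k))\ge F(\bar x)-F^*-O(D(k))\ge-O(k^{-1/m}).$$
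Expanding the square with Eq. (7) and replacing each $\alpha_i$ by $\alpha_1$, we obtain
$$\|\bar x(k+1)-\sigma\|^2\le\|\bar x(k)-\sigma\|^2+O(k^{-2/m}\log k).$$
The error is summable because $m<2$. Hence $\limsup_k\|\bar x(k)-\sigma\|^2\le\|\bar x(s)-\sigma\|^2+o(1)$ as $s\to\infty$. Letting $s$ run through a subsequence along which $\bar x(s)\to\sigma$ shows that $\bar x(k)\to\sigma$. Lemma 2 completes the proof. ∎

## 5. Examples

The following examples satisfy Assumptions 1–5 with $T=1$. They show that the ranges of $m$ cannot be enlarged, and they play no part in the proofs above.

**Example 1 (optimality fails for $0<m<1$)** Take $n=2$, $d=1$, $a_{12}=a_{21}=1/2$, $U_i=[-1,2]$ and $f_i(x)=x^2/2$. Start from $x_i(0)=1$ and $z_i(0)=2$. The two agents coincide at all times and $\alpha_i(k)<1$. By induction, both tests are always passed and
$$x_i(k)=\prod_{s<k}(1-\alpha_i(s)).$$
Since $\sum_s\alpha_i(s)<\infty$, the product has a positive limit, whereas $X=\{0\}$.

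**Example 2 (no limit exists for $m\ge2$)** Take $n=3$ and $d=2$, and write $x=(\xi,\zeta)$. Choose any initial data and any sets $U_i$ satisfying Assumption 1. Let
$$b=(1,-1,0),\qquad c=(1,1,-2),\qquad\psi(\xi)=\big(\max\{|\xi|-1,0\}\big)^2,$$
$$f_i(\xi,\zeta)=\psi(\xi)+(\zeta-3)^2+b_i\xi+c_i\zeta.$$
Each $f_i$ is convex, differentiable and coercive. The optimal set is $X=[-1,1]\times\{3\}$, and $\nabla f_i=(b_i,c_i)$ on $X$.

For $\theta=\pm1$, the matrix with entries $\frac13+\frac{\theta}{12}b_ic_j$ has all row and column sums equal to $1$ and all entries at least $1/6$. Use its off-diagonal entries as the weights $a_{ij}$. Every switching sequence $\theta(k)$ then satisfies Assumptions 3–5, and
$$\sum_ic_ir_i=0,\qquad r_1-r_2=\frac\theta6\sum_jc_jx_j.\tag{11}$$

Let $\bar\xi$ be the first coordinate of $\bar x$. We claim that *if $\theta(k)$ is eventually equal to a constant $\theta$, then $\theta\bar\xi(k)<-1/2$ infinitely often.*

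Write $\alpha=\alpha_1$. By Theorem 1 and its proof, $g_i\to(b_i,c_i)$ and $\alpha_i/\alpha\to1$. Also $\alpha(k-1)/\alpha(k)\to1$. Equations (7) and (11) give, in turn,
$$\sum_ic_ix_i=-\alpha\big[(0,6)+o(1)\big],\qquad x_2-x_1=\alpha\big[(2,\theta)+o(1)\big].$$
Since $x_1+x_2=2(\bar\xi,3)+o(1)$ and $|\bar\xi|\le1+o(1)$,
$$\theta\big(\|x_2\|^2-\|x_1\|^2\big)=\alpha\big(6+4\theta\bar\xi+o(1)\big)\ge\alpha$$
for large $k$. The states are bounded, and $\varphi'$ has a positive lower bound on bounded intervals. Summing the updates of $z_1$ and $z_2$ and then applying the mean value theorem, we find $\kappa_1,\kappa_2>0$ such that, for large $k$,
$$\theta(z_2-z_1)\ge\kappa_1k^{1-1/m},\qquad\theta(\alpha_1-\alpha_2)\ge\kappa_2k^{-2/m}.$$

Suppose that $\theta\bar\xi(k)\ge-1/2$ for all large $k$. Then the first coordinate $\hat\xi_i$ of $r_i$ eventually satisfies $\theta\hat\xi_i>-1$, so $\theta\psi'(\hat\xi_i)\ge0$. By Eq. (7),
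$$\theta\bar\xi(k+1)-\theta\bar\xi(k)=-\frac\theta3(\alpha_1-\alpha_2)-\frac13\sum_i\alpha_i\,\theta\psi'(\hat\xi_i)\le-\frac{\kappa_2}3k^{-2/m}.$$
For $m\ge2$, the right side sums to $-\infty$. This contradiction proves the claim.

Now hold $\theta=1$ until $\bar\xi<-1/2$, then hold $\theta=-1$ until $\bar\xi>1/2$, and repeat. (A similar alternation is used for unbalanced graphs in Ref. [16].) By the claim, every phase ends. For the resulting graph sequence, the agents reach consensus and approach $X$, but their states do not converge.

## 6. Conclusion

We have given a short proof that, under Assumptions 1–5 and for $m\ge1$, the algorithm of Ref. [8] drives the agents to consensus and to the optimal set. Once the states are bounded and their diameter vanishes, the average follows an inexact implicit gradient iteration, and two uses of the convexity inequality finish the argument. The agents have a common optimal limit if the minimizer is unique or $m<2$. The examples show that neither restriction on $m$ can be removed in general.
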